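# Sharp Constants in the Non-asymptotic Sample Complexity of 1-Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1-identification, an agent must name an arm whose mean reaches a known threshold, or report that none exists, with error probability at most $\delta$. Li and Cheung (2025, 2026) determined the expected number of pulls up to logarithmic factors. We obtain a non-asymptotic bound with sharp leading constants, including those of the terms that do not depend on $\delta$. It is the sum of a confidence term, a gap-entropy term and one iterated logarithm, each with coefficient one, plus an explicit remainder. One algorithm attains it on every instance and at every confidence level. Lower bounds show that neither the coefficients nor the order of the remainder can be improved. With one qualified arm, knowing the unordered means halves the entropy coefficient.

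## 1. Introduction

The 1-identification problem asks whether any of $K$ alternatives is as good as a known standard, and if so, for one that is. Degenne and Koolen (2019) found its exact cost for a fixed instance as $\delta\to0$, and asked for a finite-time analysis with small lower-order terms. Li and Cheung (2025) gave a bound for every $\delta$, at the price of a large constant and of logarithmic factors. We remove both from the leading terms.

**Summary of Contributions.** Our first contribution is the algorithm Screen–Confirm–Certify (SCC). Its guarantee (Theorem 5.2) improves the main theorem of Li and Cheung (2025) in two ways. The leading constant becomes one. The logarithm multiplying the total complexity becomes an entropy, which is at most $\ln\ln K+O(1)$. A bracketed version also improves the bound of Li and Cheung (2026), for any number of qualified arms (Corollary 5.3).

Our second contribution is a set of lower bounds with matching constants. On negative instances, the confidence and entropy terms are necessary instance by instance (Theorem 5.4). With one qualified arm, the optimal entropy coefficient is $1/2$ for an algorithm tailored to the instance, and $1$ for a single algorithm (Theorems 5.5 and 5.6). The remainder has optimal order in the worst case (Theorem 5.7).

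**Notation.** We write $[K]=\{1,\dots,K\}$ and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. Model

An instance $\nu$ has a known threshold $\mu_0\in[0,1]$ and $K$ arms with unknown means $\mu_a\in[0,1]$. Rewards are independent across pulls, and their noise is 1-sub-Gaussian. In the analysis we label the arms so that $\mu_1\ge\dots\ge\mu_K$. Arm $a$ is *qualified* if $\mu_a\ge\mu_0$.

**Dynamics.** The agent pulls arms adaptively and may randomize. After $\tau$ pulls it stops and outputs an arm or None.

**Definition 2.1.** An instance is *positive* if $\mu_1>\mu_0$, and then the correct answers are the qualified arms. It is *negative* if $\mu_1<\mu_0$, and then the correct answer is None. An algorithm is *$\delta$-PAC* if on each such instance it stops with a correct answer with probability at least $1-\delta$.

**Objective.** We seek a $\delta$-PAC algorithm with small $\mathbb E\tau$. As a benchmark, $T^*(\nu,\delta)$ denotes the infimum, over $\delta$-PAC algorithms, of $\mathbb E\tau$ averaged over all relabelings of $\nu$.

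## 3. Literature Review

Put $\Delta_{i,j}=|\mu_i-\mu_j|$ and $\Delta=\Delta_{0,1}$. Let $h_a=2/\Delta_{0,a}^2$ on a negative instance, and $h_a=2/\max\{\Delta_{0,a},\Delta_{1,a}\}^2$ on a positive one. Define
$$L=\ln\frac1\delta,\qquad H=\frac2{\Delta^2},\qquad S=\sum_a h_a,\qquad \kappa=\ln\ln(16+H).$$
Thus $S$ is the quantity $H_1^{\rm neg}$ or $H_1^{\rm pos}$ of Li and Cheung (2025). We have $S\ge\max\{H,2K\}$ and $\kappa\ge1$.

The *class* of arm $a$ is $\lfloor\log_2h_a\rfloor$. Let $p_a$ be the fraction of $S$ contributed by that class. The gap entropy, a notion due to Chen and Li (2016), is
$$\mathrm{Ent}=\sum_a\frac{h_a}S\ln\frac1{p_a}.$$
Classes at least $j$ below the highest have total fraction at most $K2^{1-j}$. A nonnegative integer variable of mean $x$ has entropy at most $1+\ln(1+x)$. Hence $\mathrm{Ent}\le\ln\ln(16K)+C$.

Our main term and remainder are
$$\Lambda=S(1+\mathrm{Ent})+H\kappa+\begin{cases}HL&\text{positive},\\ SL&\text{negative},\end{cases}\qquad R=\Lambda^{2/3}S^{1/3}.$$
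Note that $S\le R\le\Lambda$. For $\mu_j>\mu_0$, also put $H(j)=j^{-1}\sum_a\max\{\Delta_{0,a},\Delta_{j,a}\}^{-2}$.

| Result | Positive instance | Negative instance |
|---|---|---|
| S-TaS (Degenne and Koolen, 2019) | $\mathbb E\tau/L\to H$ | $\mathbb E\tau/L\to S$ |
| SEE (Li and Cheung, 2025) | $O(HL+S\ln(KH))$ | $O(SL+S\ln S)$ |
| PSEEB (Li and Cheung, 2026) | $O\big(\ln K\min_j\{L/\Delta_{0,j}^2+H(j)\ln^3K\,\ln(4K/\Delta_{0,j}^2)\}\big)$ | $O(S\ln K\,\ln(S/\delta))$ |
| SCC (this paper) | $HL+S\,\mathrm{Ent}+H\kappa+CR$ | $SL+S\,\mathrm{Ent}+H\kappa+CR$ |
| Lower bound on $T^*$ (this paper) | $HL+(\frac12-\delta)S\,\mathrm{Ent}-CR$, one qualified arm | $SL+(1-2\delta)S\,\mathrm{Ent}-CR$ |

Poiani et al. (2025) analyze S-TaS in finite time. As summarized by Li and Cheung (2026), their bound has an additive term of order $K^2H^2$ on positive instances.

The closest work on entropy concerns best-arm identification. Chen and Li (2015) showed that a factor $\ln\ln K$ can be necessary there. Building on Chen, Li and Qiao (2017), Aronow et al. (2026) and Yao et al. (2026) proved the gap-entropy conjecture, which determines the cost up to constant factors.

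Our lower bounds use their scheme of sample-count windows under a common reference law, followed by Gibbs' inequality. To reach that law, the two 2026 papers change two arms and pay a divergence for each. In our normalization, their entropy coefficients are $1/64$ and $1/8$. We show that the second change can be hidden at negligible cost.

## 4. Algorithm

From now on we translate rewards so that $\mu_0=0$.

### 4.1 An Informal Algorithm

SCC works in rounds with doubling budgets $B$. Each round first *screens* the arms by elimination. Cheap probes stop the screening when some arm appears positive, and the round then tries to *confirm* a nearly best arm. If all arms are eliminated, it tries to *certify* that the instance is negative.

Separating search from confirmation follows SEE. Giving an elimination step an error allowance proportional to its share of the budget follows Chen, Li and Qiao (2017); Lattimore (2018) uses a related confidence level.

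Two further features give the constant one. First, screening and certification reuse the same stored samples in all rounds, so doubling costs no constant factor. Second, certification treats arms one at a time and learns its error allocation from earlier arms, as in sequential coding. The iterated logarithm is then paid only once.

### 4.2 Screen–Confirm–Certify

Each arm $a$ has a *tape* of rewards, with partial sums $Z_{a,n}$. Reading an entry costs a pull only the first time. *Fresh* pulls are independent of the tapes and are not reused. Define
$$\phi(n,\ell)=\sqrt{2n}\,(\sqrt\ell+1),\qquad w(k)=\frac1{3(k+2)\ln^2(k+2)},\qquad u_i=\ln\frac2{\delta w(i)}.$$
We have $\sum_{k\ge0}w(k)<1$.

**Algorithm 1 (SCC).** For $i=1,2,\dots$, set $B=2^i$ and run Screen.

- If it returns Empty, run Certify from its beginning for at most $B$ reads. If Certify finishes, output None.
- If it returns $(\mathcal A,m)$ with $m^2B\ge100u_i$, run Confirm.
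- If nothing has been output, go to the next round.

**Algorithm 2 (Screen).** Set $\mathcal A_0=[K]$. For blocks $k=0,1,\dots$:

1. Put $x_k=2^k|\mathcal A_k|$. If $x_0+\dots+x_k>B$, return Timeout.
2. Put $\ell_k=\ln(eB/x_k)$, $t_k=\lceil2^k/\ell_k^2\rceil$ and $\theta_k=\ell_k/\sqrt{t_k}$.
3. *Probe.* Get $(b,m)$ from Select$(\mathcal A_k,t_k)$. If $m\ge\theta_k$, return $(\mathcal A_k,m)$.
4. For each $a\in\mathcal A_k$, read entries $n=2^k,\dots,2^{k+1}-1$. Stop reading and delete $a$ as soon as $Z_{a,n}\le-\phi(n,\ell_k)$.
5. Let $\mathcal A_{k+1}$ be the remaining arms. If there are none, return Empty.

**Algorithm 3 (Confirm).** Get $(b,\lambda)$ from Select$\big(\mathcal A,\lceil(B/(|\mathcal A|m))^{2/3}\rceil\big)$. If $\lambda>0$, take up to $B$ fresh pulls of $b$, with partial sums $Z'_n$. Output $b$ as soon as $\lambda Z'_n-n\lambda^2/2\ge u_i$.

**Algorithm 4 (Certify).** Visit the arms in a fixed order $\prec$. On reaching $a$, put
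$$w_a(k)=\frac{w(k)}2+\frac{\sum_{b\prec a}\min\{2^k,M_b^2/2^k\}}{8\sum_{b\prec a}M_b},$$
omitting the second term for the first arm. Read the tape of $a$ up to the first index $n=M_a$ with
$$Z_{a,n}\le-\phi\Big(n,\ \ln\frac4{\delta\,w_a(\lfloor\log_2n\rfloor)}\Big).$$

**Algorithm 5 (Select$(\mathcal A,t)$).** This is median elimination (Even-Dar et al., 2002), with fresh pulls. In stage $j=0,1,\dots$, while more than one arm remains, pull each arm $\lceil(3/2)^jt\rceil$ times and keep the empirically better half, rounded up. Return the last arm and the mean of $t$ further pulls of it.

## 5. Main Results

### 5.1 Performance Guarantee of Algorithm 1

**Theorem 5.1.** *SCC is $\delta$-PAC.*

**Theorem 5.2.** *For every $K$, every $\delta\in(0,1)$ and every positive or negative instance, SCC satisfies*
$$\mathbb E\tau\le\Lambda+C\Lambda^{2/3}S^{1/3}.$$

The bound is always $O(\Lambda)$. It is $(1+o(1))\Lambda$ whenever $\Lambda/S\to\infty$, however $K$, $\delta$ and the means vary. On negative instances the relative remainder is at most $CL^{-1/3}$, uniformly. Since $S\le4KH$, the expected cost is also bounded for fixed $K,\delta$ when $\Delta$ is bounded below. This is the $(\Delta,\delta)$-PAC property of Li and Cheung (2025).

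*Sketch of proof.* We pay once for about $h_a\ln(1/p_a)$ entries of each tape. Beyond these, screening reads only a lower-order number of entries. A round with $B\ge S$ misbehaves with probability $O(S/(B\ln^2(eB/S)))$, so such rounds cost $O(S)$ in total. The confidence term and $H\kappa$ come from one confirmation or from certification. Appendix A has the full proofs.

When many arms are qualified, it helps to run copies on random subsets, as in Katz-Samuels and Jamieson (2020) and PSEEB.

**Corollary 5.3.** *For each $\varepsilon\in(0,1]$ there is a $\delta$-PAC algorithm with $\mathbb E\tau\le(1+\varepsilon)(\Lambda+CR)$ on all instances, and on positive instances also*
$$\mathbb E\tau\le\frac{C\ln(2K)}\varepsilon\min_{j:\mu_j>\mu_0}\Big\{\frac L{\Delta_{0,j}^2}+H(j)\ln\ln\frac{16K}{\Delta_{0,j}^2}\Big\}.$$

### 5.2 Lower Bounds

Here rewards are Gaussian with unit variance and $\delta\le1/4$. The original threshold lies in $(0,1)$, and it equals $1/2$ in Theorems 5.6 and 5.7. The proofs are in Appendix B.

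**Theorem 5.4.** *On every negative instance, $T^*(\nu,\delta)\ge SL+(1-2\delta)S\,\mathrm{Ent}-CR$.*

So as $\delta\to0$, SCC is within a factor $1+o(1)$ of the best tailored algorithm, along any sequence of negative instances with $H\kappa=o(\Lambda)$. The term $H\kappa$ is unavoidable for a single algorithm. For $K=1$, the theorem of Farrell (1964), as applied by Jamieson et al. (2014), gives $\limsup_{\Delta\to0}\mathbb E\tau/(H\kappa)\ge1-2\delta$ for every $\delta$-PAC algorithm.

**Theorem 5.5.** *On every positive instance with exactly one qualified arm,*
$$HL+(\tfrac12-\delta)S\,\mathrm{Ent}-CR\le T^*(\nu,\delta)\le HL+\tfrac12S\,\mathrm{Ent}+CR.$$

No single algorithm attains this coefficient on all such instances.

**Theorem 5.6.** *Every $\delta$-PAC algorithm for $K$ arms has a positive instance with exactly one qualified arm and $H\le S/\sqrt K$ on which*
$$\mathbb E\tau\ge HL+\big((1-2\delta)^2-o(1)\big)S\ln\ln K.$$
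*Here $K\to\infty$, and the $o(1)$ term is uniform in $\delta$ and in the algorithm.*

On these instances $H\kappa=o(S)$ and $\mathrm{Ent}\le\ln\ln K+C$. Taking $\delta$ small and then $K$ large shows that the coefficient of $S\,\mathrm{Ent}$ in Theorem 5.2 is optimal on positive instances too. Not knowing the means costs exactly a factor two in this term.

**Theorem 5.7.** *If $2\le K\le cL$, every $\delta$-PAC algorithm has a positive instance with $\mathbb E\tau\ge\Lambda+cR$.*

## 6. Conclusion

We have given a non-asymptotic bound for 1-identification with optimal leading coefficients and a remainder of optimal worst-case order. The constant $C$ is not optimized, and we report no experiments. We do not determine the exact instance-wise constant when $\Lambda=O(S)$, or for general instances with several qualified arms.

## A. Analysis of Algorithm 1

We use the lemmas of Appendix C and the elementary bounds
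$$\sum_{k\ge0}\min\{2^k,y^2/2^k\}\le4y,\qquad\sum_{1\le j\le y}\ln^q(y/j)\le q!\,y,\tag{1}$$
$$\ln\frac1{w(k)}\le\kappa+C\kappa^{5/8}+Cv^{5/8}\quad\text{if }v\ge1\text{ and }2^k\le vH.\tag{2}$$
The last follows from $k+2\le Ce^\kappa(1+\ln v)$.

### A.1 Proof of Main Theorems

Call arm $a$ *far* if $\mu_a\le-\Delta$, and *near* otherwise. On a negative instance all arms are far. Near arms have $h_a\ge H/4$, so there are at most $4S/H$ of them.

For a far arm, put $h'_a=2/\mu_a^2\in[h_a,4h_a]$ and $d_a=h'_a\ln(1/p_a)$. For a near arm, put $d_a=0$. On a negative instance $h'_a=h_a$. On a positive one, far arms have $h_a\le H$ and $h'_a/h_a=(1+\Delta/|\mu_a|)^2\le1+6\sqrt{h_a/H}$. Using $p\ln(1/p)\le1$ and summing a geometric series over classes gives
$$\sum_ad_a\le S\,\mathrm{Ent}+CS.\tag{3}$$

For a far arm, let $\zeta_a$ be the variable $\zeta(h'_a)$ of Lemma C.1 for its centered tape. For a near arm, let $\zeta_a=1$. Put $Y=\sum_ah_a\zeta_a^8\ge S$. Minkowski's inequality gives $\mathbb EY^2\le CS^2$.

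We define every round from the tapes and its own fresh samples, whether or not it is reached. The *reference run* of a round is Screen with these changes:

- A probe never causes a return.
- On a positive instance, arm 1 is never deleted, and the run halts after the probe of the first block with $\theta_k\le\Delta/2$.

Let $N_a(B)$ be the number of entries of tape $a$ read by this run. Let $G_B$ be the event that each of its probes has error at most $\theta_k/4$, in the sense of Lemma C.2, and that on a positive instance arm 1 never meets the deletion condition. On $G_B$, the real Screen is an initial segment of the reference run.

The next two lemmas are proved in Section A.2.

**Lemma A.1.** *Let $B\ge S$ and $\beta=\ln(eB/S)$. In the reference run:*

*(a) The number of probe pulls plus $\sum_a(N_a(B)-d_a)_+$ is at most $X_B:=CY(\mathrm{Ent}^{5/8}+\beta^4)$.*

*(b) $\Pr(G_B^c)\le CS/(B\beta^2)$.*

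*(c) On a positive instance, every block with $\theta_k\le2\Delta$ has $|\mathcal A_k|\le CY/H$.*

*(d) If $B\ge C\Lambda$, Timeout implies $X_B\ge B/12$.*

**Lemma A.2.** *On a negative instance, untruncated Certify satisfies $\sum_a\max\{d_a,M_a\}\le\Lambda+V$, where $V\ge0$ and $\mathbb EV^2\le CR^2$.*

**Proof of Theorem 5.1.** Fix an arm with $\mu_a\ge0$. Its weights $w_a$ depend only on earlier tapes, and they sum to at most one by (1). By Lemma C.1(a), Certify gets past this arm with probability at most $\sum_k\delta w_a(k)/2\le\delta/2$. All rounds run the same procedure on the same tapes, so this one bound covers them all.

If Confirm tests an arm with $\mu_b<0$, then $\exp(\lambda Z'_n-n\lambda^2/2)$ is a supermartingale. By Ville's inequality, the arm is output in round $i$ with probability at most $\delta w(i)/2$. The total error is less than $\delta$. Termination follows from Theorem 5.2, whose proof does not use correctness. ∎

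**Proof of Theorem 5.2.** By Lemma C.2, Screen costs at most $18B$, and the selection in Confirm costs at most
$$17|\mathcal A|+17B^{2/3}(|\mathcal A|/m^2)^{1/3}.\tag{4}$$
Since $m\ge\theta_k$, we have $|\mathcal A|/m^2\le x_k\le B$. So every round costs at most $53B$.

Let $B^*$ be the least power of two with $B^*\ge C_1\Lambda$, for a large absolute constant $C_1$. Rounds with $B<S$ cost at most $CS$ in total. By Lemma A.1,
$$\sum_{B\ge S}B\Pr(G_B^c)\le CS,\qquad\sum_{S\le B\le B^*}\mathbb EX_B\le CR,\qquad\sum_{B\ge B^*}B\Pr(X_B\ge B/12)\le CR.\tag{5}$$
To see the last two, put $z=\Lambda/S\ge1+\mathrm{Ent}$. The second sum is at most $CS\ln(ez)\,(z^{5/8}+\ln^4(ez))\le CSz^{2/3}$. The third is at most $C\sum_{B\ge B^*}\mathbb EX_B^2/B\le CSz^{1/4}$.

Call a round *regular* if $S\le B\le B^*$ and $G_B$ holds. Round $2B$ is reached only if round $B$ gives no output. It therefore suffices to show that regular rounds cost at most $\Lambda+CR$ in expectation, and that
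$$\sum_{B\ge B^*}B\Pr(\text{round }B\text{ gives no output})\le CR.\tag{6}$$

*Negative case.* On $G_B$ every probe has $m\le\theta_k/4$, so Confirm is not called. Since tapes are shared, regular rounds cost at most
$$\sum_a\max\{d_a,M_a\}+\sum_{S\le B\le B^*}X_B.$$
By Lemma A.2 and (5), this has mean at most $\Lambda+CR$. For $B\ge B^*$, the round gives an output unless $G_B$ fails, or $X_B\ge B/12$, or $V>B/2$. The last event contributes at most $CR^2/\Lambda\le CR$ to (6), and (5) handles the others.

*Positive case.* On $G_B$, Screen never returns Empty. It returns a pair $(\mathcal A,m)$ unless the reference run times out, because $\theta_k\le\Delta/2$ forces $m\ge\Delta-\theta_k/4\ge\theta_k$. At a return, $|m-\Delta|\le\theta_k/4\le m/4$. With Lemma A.1(c), this gives
$$4\Delta/5\le m\le4\Delta/3,\qquad|\mathcal A|\le CY/H.\tag{7}$$
Hence Confirm is called if $Hu_i\le B/80$, and only if $Hu_i\le B/25$. For $B\ge\Lambda$, (2) gives
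$$Hu_i\le H(L+\kappa)+CH^{3/8}B^{5/8}.$$
So $Hu_i\le B/80$ for all $B\ge B^*$. Since $u_i$ increases, also $Hu_i\le H(L+\kappa)+CR$ for all $B\le B^*$.

Suppose $G_B$ holds and Confirm is called. Condition on the tapes and probes. By (4) and (7), the selection costs at most $C(S+B^{2/3}Y^{1/3})$, and its parameter $t$ satisfies $t\Delta^2\ge c(B/Y)^{2/3}$. Write its error as $\eta\Delta$. By Lemma C.2,
$$\mathbb E\eta\le C(Y/B)^{1/3},\qquad\Pr(\eta>1/10)\le C(Y/B)^2.$$

If $\eta\le1/10$, the test statistic has drift
$$\lambda\mu_b-\lambda^2/2=\tfrac12\big(\mu_b^2-(\mu_b-\lambda)^2\big)\ge(1-3\eta)/H.$$
Let $\zeta=\zeta(H)$ for the noise of the test. If the test has not succeeded at $n=vH\ge H$, then $(1-3\eta)v\le u_i+2.2\,\zeta v^{5/8}$. By Lemma C.1(d), its untruncated length satisfies
$$N'\le(1+5\eta)Hu_i+CH\zeta^3(1+u_i)^{5/8}.\tag{8}$$
This is at most $Hu_i+B\eta/5+C\zeta^3S^{1/3}B^{2/3}$. Thus $N'>B$ requires $\zeta^3\ge c(B/S)^{1/3}$, which has probability at most $C(S/B)^2$.

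Now average over $Y$. The event that Confirm is called on $G_B$ and has $\eta>1/10$ or $N'>B$ has probability at most $C(S/B)^2$. Together with (5), this proves (6).

Also, on $G_B$ the cost of Confirm is at most $Hu_i\mathbf 1\{\text{it gives an output}\}$ plus a term of mean at most $CS^{1/3}B^{2/3}$. At most one executed round gives an output. So Confirm costs at most $H(L+\kappa)+CR$ in expectation over all regular rounds. By (3) and (5), screening in those rounds costs at most $S\,\mathrm{Ent}+CR$ in expectation. ∎

**Proof of Corollary 5.3.** Run a main copy of SCC at confidence $\delta/2$. Order the arms at random and put $J=\lceil\log_2K\rceil+1$. For $0\le s<J$, run an independent copy on the first $\min\{2^s,K\}$ arms, at confidence $\delta/(2J)$ and without Certify. The positive case above did not use Certify.

After every $\lceil1/\varepsilon\rceil$ pulls of the main copy, give one pull to the other copies in rotation. Return the first output. Correctness and the first bound follow.

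Fix $j$ with $\mu_j>0$. Let $P$ be the first position holding one of the top $j$ arms, so $\mathbb EP\le K/j$. Consider the smallest subset that contains position $P$; it has fewer than $2P$ arms. A given arm is at or before position $P$ with probability at most $1/j$. It is later and inside the subset with probability at most $\mathbb E[2P/K]\le2/j$.

The function $\mu\mapsto\max\{|\mu_a|,|\mu-\mu_a|\}$ is nondecreasing for $\mu>0$. Hence the subset's value $S'$ of $S$ satisfies $\mathbb ES'\le6H(j)$. Its value of $\Lambda$ is at most $2L/\Delta_{0,j}^2+CS'\ln\ln(16K/\Delta_{0,j}^2)$. Apply Theorem 5.2 and multiply by the slowdown, which is at most $3J/\varepsilon$. ∎

### A.2 Supplement Lemmas

**Proof of Lemma A.1.** We consider only blocks that pass step 1, so $\ell_k\ge1$. Block 0 does, since $K\le B$. Let $k_a$ be the last such block with $a\in\mathcal A_k$, and write $N_a=N_a(B)$. Then $2^{k_a}-1\le N_a<2^{k_a+1}$. Since $x_k\le2x_{k-1}$, we have $\ell_{k-1}\le2\ell_k$.

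With $y_a=Ch_a\zeta_a^3$, every $a\in\mathcal A_k$ satisfies
$$2^k\le y_a\ell_k\ \text{ if $a$ is far},\qquad2^k\le64H\ell_k^4\le y_a\ell_k^4\ \text{ if $a$ is near}.\tag{9}$$
For a far arm, either $2^k-1<h'_a$, or Lemma C.1(c,d) applies because the arm survived entry $2^k-1$. For a near arm and $k\ge1$, the inequality $\theta_{k-1}>\Delta/2$ gives $2^{k-1}\le t_{k-1}\ell_{k-1}^2\le2H\ell_{k-1}^4$.

*(a)* Take a class with $n_r$ arms, and order its far arms by decreasing $N_a$. Let $a$ be the $j$th, and suppose $n=N_a-1\ge h'_a$. The block $k$ containing $n$ has at least $j$ active arms, so $x_k\ge jh_a/2$. Since $n_rh_a\ge p_aS/2$,
$$\ell_k\le q_a:=\ln(1/p_a)+\beta+\ln(4n_r/j).$$
Lemma C.1(c,d) gives
$$N_a\le h'_aq_a+Ch_a\zeta_a^3(1+q_a)^{5/8},$$
and this also holds if $N_a-1<h'_a$. Summing over far arms, (1) gives $\sum(h'_aq_a-d_a)\le CS\beta$. Hölder's inequality gives
$$\sum h_a\zeta_a^3(1+q_a)^{5/8}\le CY^{3/8}\big(S(\mathrm{Ent}+\beta)\big)^{5/8}\le CY(\mathrm{Ent}^{5/8}+\beta).\tag{10}$$

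Next order the near arms by decreasing $k_a$. The $j$th has $x_{k_a}\ge j2^{k_a}$. By (9), either $2^{k_a}\le H$ or $2^{k_a}\le64H\big(\beta+\ln\frac{4S}{jH}\big)^4$. By (1), the sum of $2^{k_a}$ over near arms is at most $CS\beta^4$. This bounds their tape reads.

The probes use at most $17\sum_a\sum_{k\le k_a}t_k$ pulls. Near arms contribute at most $CS\beta^4$, because $t_k\le2^k$. For a far arm, (9) and (1) give
$$\sum_{k\le k_a}t_k\le4y_a+k_a+1\le4y_a+C(1+N_a)^{5/8}\le Ch_a\zeta_a^3(1+q_a)^{5/8}.$$
Now (10) completes part (a).

*(b)* By (9) and (1),
$$\sum_kx_k\ell_k^{-8}\le\sum_a\sum_k\min\{2^k,y_a^2/2^k\}\le CY.\tag{11}$$
Condition on all tapes, except that of arm 1 on a positive instance. This fixes $Y$ and the blocks and active sets of the reference run. By Lemmas C.1(a) and C.2, block $k$ violates $G_B$ with probability at most
$$2\ell_ke^{-\ell_k-\sqrt{\ell_k}}+Ce^{-c\ell_k^2}\le Cx_k/(B\ell_k^{10}).$$
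Each term of (11) equals $eBe^{-\ell_k}\ell_k^{-8}$, so $\ell_k\ge\frac12\ln(B/Y)-C$. If $Y\le S^{1/3}B^{2/3}$, this and $\ell_k\ge1$ imply $\ell_k\ge c\beta$. Therefore
$$\Pr(G_B^c)\le\frac{C\,\mathbb EY}{B\beta^2}+\Pr(Y>S^{1/3}B^{2/3})\le\frac{CS}{B\beta^2}+C\Big(\frac SB\Big)^{4/3}\le\frac{CS}{B\beta^2}.$$

*(c)* Here $H\ell_k^2/8\le t_k\le2^k$. By (9), active far arms have $H\le8y_a$. Near arms have $H\le4h_a$. Sum over $\mathcal A_k$.

*(d)* Timeout at block $k$ implies $B<3(x_0+\dots+x_{k-1})\le6\sum_a(N_a+1)$. By (3) and part (a), this is at most $C\Lambda+6X_B$. ∎

**Proof of Lemma A.2.** Since $w_a\ge w/2$, the law of large numbers shows that $T=\sum_a\max\{d_a,M_a\}$ is finite almost surely.

Call $a$ *long* if $n=M_a-1\ge h_a$. For a long arm, put $v=n/h_a$ and $k=\lfloor\log_2n\rfloor$, so that $h_a/2\le2^k\le vh_a$. We construct numbers $e_a\ge0$ such that
$$\ln\frac1{w_a(k)}\le\ln\frac1{p_a}+e_a+Cv^{5/8},\qquad\sum_{a\text{ long}}h_ae_a\le H\kappa+CS^{3/8}(\Lambda+T)^{5/8}.\tag{12}$$
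Call the first long arm of each class its *leader*. The leaders with $h_a\le x$ satisfy $\sum h_a\le4x$, and all arms have $h_a\le H$. Let $b$ be the first leader with $h_b>H/\kappa$, if there is one. There are three cases.

1. *Arm $a$ follows $j\ge1$ long arms of its class, which has $n_r$ arms.* Each of them adds at least $h_a/(4v)$ to the numerator in $w_a(k)$. So $w_a(k)\ge jp_aS/(64n_rTv)$. Take $e_a=\ln(n_r/j)+\ln(1+T/S)$. By (1), these arms contribute at most $CS+S\ln(1+T/S)$ to the sum.
2. *Arm $a$ is $b$, or a leader with $h_a\le H/\kappa$.* By (2), take $e_a=\kappa+C\kappa^{5/8}$. These arms have total weight at most $H+4H/\kappa$, so they contribute at most $H\kappa+CH\kappa^{5/8}$.
3. *Arm $a$ is any other leader.* It follows $b$, which adds at least $H/(2\kappa^2v)$ to the numerator. Take $e_a=\ln(1+\kappa^2T/H)$. These arms contribute at most $4H\ln(1+T/H)+8H\ln\kappa$.

Since $\ln(1+x)\le Cx^{5/8}$, $H\le S$ and $H\kappa\le\Lambda$, this proves (12).

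Put $e_a=0$ for arms that are not long, and let $q_a=L+\ln(1/p_a)+e_a$. By Lemma C.1(c,d) and (12), every arm satisfies
$$\max\{d_a,M_a\}\le h_aq_a+Ch_a\zeta_a^3(1+q_a)^{5/8}.$$
Moreover $\sum_ah_a(1+q_a)\le\Lambda+CS^{3/8}(\Lambda+T)^{5/8}\le C(\Lambda+T)$. Hölder's inequality now gives
$$T\le\Lambda+CY^{3/8}(\Lambda+T)^{5/8}.$$
This forces $\Lambda+T\le C(\Lambda+Y)$. So we may take $V=C(Y^{3/8}\Lambda^{5/8}+Y)$, and $\mathbb EV^2\le CS^{3/4}\Lambda^{5/4}\le CR^2$. ∎

## B. Lower Bound

In this appendix, $N_a$ is the total number of pulls of arm $a$. We use the standard change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). For Gaussian instances $\nu,\nu'$ and an event $F$ of the run, with $\mathrm{kl}$ the binary relative entropy,
$$\sum_a\mathbb E_\nu N_a\,(\mu_a-\mu'_a)^2/2\ge\mathrm{kl}\big(\Pr\nolimits_\nu(F),\Pr\nolimits_{\nu'}(F)\big).\tag{13}$$
For runs that need not stop, apply it at finite horizons and pass to the limit. We also use $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$ and $\mathrm{kl}(p,q)\ge2(p-q)^2$.

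The probability of giving a specified answer by a fixed time is continuous in the means. So an answer that is wrong on instances arbitrarily close to $\nu'$ has probability at most $\delta$ under $\nu'$. We refer to this as *continuity*. For example, if arm 1 is the only qualified arm, moving its mean to zero in (13) gives
$$\mathbb EN_1\ge H\big((1-\delta)L-\ln2\big)\ge H(L-2).\tag{14}$$

### B.1 The Entropy Bound

The first lemma shows that one arm can change its mean unnoticed if many arms have each of the two means. Its mixture decomposition resembles the one used for shuffling by Feldman et al. (2021).

**Lemma B.1.** *Let $\varepsilon\in(0,1)$ and $x\ne y$. Let $m\ge1$ be an integer with $m(x-y)^2/2\le J$, and let $n\ge\varepsilon^{-4}e^{2J}$ be even. Designate $2n$ arms and fix all the others. Under $Q_k$, a uniformly random set of $k$ designated arms has mean $x$, and the rest have mean $y$.*

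*Suppose that under $Q_n$, the expected number of designated $y$-arms pulled more than $m$ times is at most $2\varepsilon n$. Then $Q_n(F)\le Q_{n+1}(F)+C\varepsilon$ for every event $F$ of the run.*

*Proof.* We may assume $\varepsilon$ is small. Let $f_x,f_y$ be the densities of $m$ rewards. Put $\xi=\varepsilon e^{-2J}$, $f=\min\{f_y,f_x/\xi\}$ and $\gamma=\int f$. By Markov's inequality,
$$1-\gamma\le\Pr\nolimits_y(f_y/f_x>1/\xi)\le\xi e^{m(x-y)^2}\le\varepsilon.$$

Independently *mask* each designated $y$-arm with probability $\gamma$, and each designated $x$-arm with probability $\xi\gamma$. Draw the first $m$ rewards of a masked arm from $f/\gamma$. For an unmasked arm, use the normalization of $f_y-f$ or of $f_x-\xi f$. Later rewards use the true mean. This leaves every arm's law unchanged.

Given the masked set and the means of the unmasked arms, the means of the masked arms are exchangeable and independent of their first $m$ rewards. We may therefore shuffle these means into a deck, and deal the next card whenever a masked arm is pulled for the $(m+1)$st time.

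Put $s=n/2$. Let $D$ record the masked set, the means of the unmasked arms, and the deck without its last $s$ cards. Call it a *failure* if the deck has fewer than $s$ cards, or if one of the last $s$ is requested. Given $D$, the law of the run up to failure does not depend on $k$. A failure requires more than $n/2$ of the $y$-arms to be unmasked or pulled more than $m$ times. So it has $Q_n$-probability at most $6\varepsilon$.

It remains to compare the laws of $D$ when the deck has at least $s$ cards. If $D$ displays the mean $x$ exactly $u$ times, then as a function of $k$,
$$Q_k(D)\propto\binom{2n}k^{-1}\binom s{k-u}\xi^{k-u}.$$
With $U=n-u$, this gives
$$\frac{Q_{n+1}(D)}{Q_n(D)}=\frac{n+1}n\cdot\frac{\xi(s-U)}{U+1}.$$

Under $Q_n$, the numbers $X,X'$ of masked $x$-arms and $y$-arms are binomial, with means $n\xi\gamma$ and $n\gamma$. Given them, $U$ and $s-U$ are hypergeometric, with means $sX/(X+X')$ and $sX'/(X+X')$. Each variance is at most the corresponding mean, and $n\xi\ge\varepsilon^{-3}$. Apply Chebyshev's inequality first to $X,X'$ and then to $U,s-U$. With probability at least $1-C\varepsilon$, all four lie within a factor $1\pm\varepsilon$ of these means. The displayed ratio is then at least $1-C\varepsilon$. ∎

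Permuting the labels uniformly at random makes an algorithm *symmetric*. Its cost on $\nu$ becomes the original algorithm's average cost over relabelings.

**Proposition B.2.** *Fix a symmetric algorithm, an instance $\nu$, a set $I$ of arms, and a value $\theta$ with $0<\theta-\mu_a\le1$ for $a\in I$. Let $E$ be the event of stopping with a specified answer outside $I$. Suppose $\Pr_\nu(E)\ge1-\delta$. Suppose also that $\Pr(E)\le\delta'$ whenever the means in $I$ are changed so that the largest of them equals $\theta$.*

*Assume $\rho=1-\delta-\delta'\ge1/4$, and put $L'=\ln(1/\delta')$. Define $S_I$ and $\mathrm{Ent}_I$ from the weights $h_a=2/(\theta-\mu_a)^2$, $a\in I$. Then*
$$\sum_{a\in I}\mathbb E_\nu N_a\ge\rho S_I(L'+\mathrm{Ent}_I)-CS_I(1+L'+\mathrm{Ent}_I)^{2/3}.$$

*Proof.* Assume the left side is finite, and put $\alpha_a=\mathbb E_\nu N_a/(\rho h_a)$. By (13), $\alpha_a\ge L'-3$.

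**Claim.** For $A$ at least an absolute integer $A_0\ge2$, at most $\delta'e^{A+3A^{2/3}}$ classes contain $e^{A^3}$ or more arms with $\alpha_a\le A$.

It suffices to bound the size $M$ of any nonempty collection of at most $e^{2A}$ such classes. Put $\varepsilon=1/A$ and $A'=A+A^{2/3}$. Let $n$ be the least even integer with $n\ge e^{3A^2}$.

*Step 1: make means equal.* By pigeonhole, each class $r$ of the collection contains a group $I_r$ of $n+1$ arms with $\alpha_a\le A$ whose gaps $\theta-\mu_a$ agree within a factor $1+e^{-A^3/2}$. Let $a_r\in I_r$ have the smallest gap $g_r$, and put $\bar h_r=2/g_r^2$.

Form $\bar\nu$ by giving every arm of each $I_r$ the gap $g_r$. For the pair $\nu,\bar\nu$, the left side of (13) is at most $M(n+1)Ae^{-A^3}\le\varepsilon^2$. So probabilities under $\nu$ and $\bar\nu$ differ by at most $\varepsilon$.

*Step 2: find a likely window.* Let $F_r(a)=E\cap\{\varepsilon^2\bar h_r<N_a\le A'\bar h_r\}$. Moving the mean of $a_r$ to $\theta$ and using Lemma C.3(a) gives $\Pr_\nu(E,\ N_{a_r}\le\varepsilon^2\bar h_r)\le\delta'+\varepsilon$. Markov's inequality gives $\Pr_\nu(N_{a_r}>A'\bar h_r)\le\rho A/A'$. Hence
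$$\Pr\nolimits_{\bar\nu}(F_r(a_r))\ge\rho(1-A/A')-2\varepsilon\ge A^{-1/3}/8-2\varepsilon.$$

*Step 3: move all windows to one arm.* Let $s$ be the class of the collection with the largest gap, and put $b=a_s$. Let $\nu^r$ be $\bar\nu$ with the gap of $b$ changed to $g_r$.

For $r\ne s$, apply Lemma B.1 to the arms of $I_r\setminus\{a_r\}$ and to $n$ arms of $I_s$ that include $b$. Take $x=\theta-g_r$, $y=\theta-g_s$, $m=\lfloor A^2\bar h_s\rfloor$ and $J=A^2$. The hypotheses hold because $|x-y|\le g_s$, and because $\Pr_{\bar\nu}(N_a>m)\le2\varepsilon$ for $a\in I_s$ by Markov's inequality and Step 1.

The event $F_r(a_r)$ is invariant under permutations of the designated arms. So its probabilities under $Q_n$ and $Q_{n+1}$ equal those under $\bar\nu$ and $\nu^r$. Arms $b$ and $a_r$ have the same mean in $\nu^r$, and symmetry gives
$$\Pr\nolimits_{\nu^r}(F_r(b))=\Pr\nolimits_{\nu^r}(F_r(a_r))\ge A^{-1/3}/8-C\varepsilon.$$
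For $r=s$, this is Step 2.

*Step 4: count.* Let $\nu^*$ be $\bar\nu$ with the mean of $b$ set to $\theta$. It differs from each $\nu^r$ only at $b$. Lemma C.3(b), with $z=A^{2/3}$, gives
$$\Pr\nolimits_{\nu^*}(F_r(b))\ge e^{-A-2A^{2/3}}\big(A^{-1/3}/8-C\varepsilon-e^{-A^{1/3}/8}\big)\ge e^{-A-2A^{2/3}}/A.$$
Each value of $N_b$ lies in at most $C\ln A$ windows, so these probabilities sum to at most $C\delta'\ln A$. This proves the claim.

Now give arm $a$ the level $A_a=\max\{A_0,\lceil\alpha_a\rceil\}$. A *cell* consists of the arms with a given class and a given level $A$. It is *large* if it has at least $e^{A^3}$ arms, and *small* otherwise. Let $d$ be the distance from its class to the highest class. Assign it the mass
$$q=\frac1{2A^2\delta'e^{A+3A^{2/3}}}\ \text{ if it is large},\qquad q=\frac1{2A^2(d+2)^2}\ \text{ if it is small}.$$
By the claim, the masses sum to at most one.

Draw an arm with probability $h_a/S_I$. Its cell determines its class, so Gibbs' inequality gives $\mathrm{Ent}_I\le\mathbb E\ln(1/q)$.

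For a large cell, $\ln(1/q)\le A-L'+CA^{2/3}$. The same bound holds for a nonempty small cell with $d\le4A^3$, because $A\ge L'-3$. Any other small cell has probability at most $e^{A^3}2^{1-d}$, and
$$\sum_A\sum_{d>4A^3}e^{A^3}2^{1-d}\ln(d+2)\le C.$$
With $\bar A=\mathbb EA_a$, Jensen's inequality therefore gives $L'+\mathrm{Ent}_I\le\bar A+C\bar A^{2/3}$. It follows that $\bar A\ge L'+\mathrm{Ent}_I-C(L'+\mathrm{Ent}_I)^{2/3}$. Finally, $\sum_{a\in I}\mathbb E_\nu N_a\ge\rho S_I(\bar A-A_0-1)$. ∎

### B.2 Negative Case

**Proof of Theorem 5.4.** Symmetrize the algorithm. Apply Proposition B.2 with $I=[K]$, $\theta=0$ and the answer None. By continuity we may take $\delta'=\delta$. Then use $\delta L\le1$ and $S(1+L+\mathrm{Ent})^{2/3}\le R$. ∎

### B.3 Positive Case

**Proof of Theorem 5.5.** *Lower bound.* For $K=1$, use (14). Otherwise symmetrize, and apply Proposition B.2 with $I=\{2,\dots,K\}$, $\theta=\mu_1$ and the answer 1. If another arm ties with arm 1, symmetry gives $\Pr(E)\le1/2$. So we may take $\delta'=1/2$.

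Conditioning on whether the randomly drawn arm is arm 1 shows that $0\le S\,\mathrm{Ent}-S_I\mathrm{Ent}_I\le S\ln2$. Hence $\sum_{a\ge2}\mathbb EN_a\ge(\frac12-\delta)S\,\mathrm{Ent}-CR$. Add (14).

*Upper bound.* The following algorithm is built from the unordered means of $\nu$. Put $\varepsilon=S/\Lambda$ and $w^*(k)=(4S)^{-1}\sum_a\min\{2^k,h_a^2/2^k\}$. Visit the arms in uniformly random order, and read each tape until
$$Z_{a,n}-n\Delta\le-\phi\Big(n,\ \ln\frac4{\varepsilon w^*(\lfloor\log_2n\rfloor)}\Big).$$
End the scan at the first arm that survives $\lceil R\rceil$ entries. Test this arm as in Confirm, with $\lambda=\Delta$, level $\ln(2/\delta)$ and at most $2\Lambda$ fresh pulls. If nothing is output, run SCC afresh at confidence $\delta/2$. This algorithm is $\delta$-PAC on all instances.

On $\nu$, arm 1 is discarded with probability at most $\varepsilon$, by (1) and Lemma C.1(a). For $a\ge2$ and $n=vh_a\ge h_a$, we have $w^*(\lfloor\log_2n\rfloor)\ge p_a/(16v)$. Put $q_a=\ln(1/(\varepsilon p_a))$. By Lemma C.1(c,d), the untruncated discarding time $D_a$ satisfies
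$$D_a\le h_aq_a+Ch_a\zeta(h_a)^3(1+q_a)^{5/8}.$$
So $\sum_{a\ge2}\mathbb ED_a\le S\,\mathrm{Ent}+CR$.

Arm $a$ is visited only if it precedes arm 1 or arm 1 is discarded. This event is independent of $D_a$ and has probability at most $1/2+\varepsilon$. The scan therefore costs at most $\frac12S\,\mathrm{Ent}+CR$ in expectation. Since $h_a\le p_aS$, it selects a wrong arm with probability at most
$$\sum_{a\ge2}\mathbb ED_a^2/R^2\le CS^2\ln^2(e/\varepsilon)/R^2\le C\varepsilon.$$

By (8) with $\eta=0$, the test of arm 1 needs at most $HL+C\zeta^3R$ pulls. This exceeds $2\Lambda$ with probability at most $C(R/\Lambda)^3=C\varepsilon$. All failures together have probability at most $C\varepsilon$, and each leads to an expected further cost of at most $C\Lambda$. They add at most $CS$. ∎

**Proof of Theorem 5.6.** Put $D=\lfloor\log_{16}K\rfloor$, $A=\ln D$, $A'=A-2A^{2/3}$ and $\varepsilon=1/A$. For $r\in[D]$, let $\bar h_r=2\cdot4^r\le2\sqrt K$ and $n_r=\varepsilon^2\bar h_r$. Define a probability vector by $\pi_r=\Gamma/(K\bar h_r)$. The normalizing constant satisfies $\Gamma\ge K$.

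Tag one arm uniformly at random. Independently give each other arm the mean $-2^{-r}$ with probability $\pi_r$. Let $P_r^-$, $P_0$ and $P_r^+$ be the laws when the tagged mean is $-2^{-r}$, $0$ and $2^{-r}$. Let $N^t$ count the pulls of the tagged arm up to time $t$.

If the tagged mean is drawn like the others, the tag is independent of the run, so $\mathbb EN^t\le t/K$. Equivalently,
$$\sum_r\mathbb E_r^-N^t/\bar h_r\le t/\Gamma.\tag{15}$$

Put $s_r(t)=P_0(N^t>n_r)$ and $q_r=P_0(n_r<N^t\le A'\bar h_r)$. Each value lies in at most $C\ln A$ of these windows, so $\sum_rq_r\le C\ln A$. By both parts of Lemma C.3,
$$P_r^-(N^t>A'\bar h_r)\ge s_r(t)-\varepsilon-e^{A-A^{2/3}}q_r-e^{-A^{1/3}/4}.$$
Average over $r$, and use $e^A=D$, Markov's inequality and (15). Uniformly in $t$,
$$\frac1D\sum_rs_r(t)\le\frac t{\Gamma DA'}+o(1).\tag{16}$$

Let $N$ and $Q$ be the total numbers of tagged and untagged pulls. Outputting the tag is an error under $P_r^-$, and it is the only correct answer under $P_r^+$. Two uses of Lemma C.3(a) give $P_r^+(N>n_r)\ge1-2\delta-2\varepsilon$. If $N>n_r$ and $Q+n_r+1\le t$, then $N^t>n_r$. Hence
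$$P_r^+(Q+n_r+1>t)\ge1-2\delta-3\varepsilon-s_r(t).$$
Average over $r$, apply (16), and sum the positive parts over $t\ge1$. This gives
$$\frac1D\sum_r\mathbb E_r^+Q\ge\big((1-2\delta)^2-o(1)\big)\frac{\Gamma DA}2.$$

On the other hand, $\mathbb E_r^+S\le\bar h_r+K\sum_j\pi_j\min\{\bar h_j,\bar h_r\}\le\Gamma(r+1)$. The average of this over $r$ is $\Gamma(D+3)/2$. So some instance in the mixture has $\mathbb EQ\ge((1-2\delta)^2-o(1))AS$. It has one qualified arm, and $H\le2\sqrt K\le S/\sqrt K$. Add (14) and use $A=\ln\ln K-O(1)$. ∎

### B.4 The Remainder

**Proof of Theorem 5.7.** Taking $c$ small makes $L$ large. Put $\eta=(K/(32L))^{1/3}<1/3$. In $\nu_0$, all arms have mean $(1-\eta)/2$. In $\nu_a$, the mean of arm $a$ is raised to $1/2$. On $\nu_a$ we have $H=8$, $\Lambda\le8L+CK$ and $R\le CK^{1/3}L^{2/3}$.

Let $L'=L-L^{3/5}$. For any arm $b$, move its mean to zero, and apply continuity and Lemma C.3(b) with $z=L^{3/5}/2$. This gives
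$$\Pr\nolimits_{\nu_a}(\text{output }b,\ N_b\le2L'/\mu_b^2)\le e^{-L^{3/5}/2}+e^{-L^{1/5}/16}\le L^{-2}.$$
So with probability at least $1-2/L$, the output is an arm $b$ with $N_b>2L'/\mu_b^2\ge8L'$. Call this event $G$.

Put $m=\lfloor4\eta L\rfloor$. Let $b^*$ be the arm pulled most often in the first $2m$ pulls, with ties broken by label. On $G\cap\{b^*\ne a\}$ we have $\tau\ge8L'+m$. Indeed, if the output is $b^*$, it was pulled at least $8L'(1+2\eta)$ times. Otherwise, at least $m$ of the first $2m$ pulls went to arms other than the output.

On the first $2m$ pulls, the divergence from $\nu_0$ to $\nu_a$, averaged over $a$, is at most $2m\eta^2/(8K)\le1/32$. By Pinsker's inequality, some $a$ has $\Pr_{\nu_a}(b^*=a)\le1/K+1/8\le5/8$. On that instance,
$$\mathbb E\tau\ge(1-2/L)\,8L'+(3/8-2/L)\,m\ge8L+c'K^{1/3}L^{2/3}$$
for an absolute constant $c'>0$. When $K/L$ is small enough, this is at least $\Lambda+cR$. ∎

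## C. Technical Inequalities

**Lemma C.1.** *Let $W_n$ be the partial sums of independent centered 1-sub-Gaussian variables. For $h\ge1$, put*
$$\zeta(h)=1+\sup_{n\ge h}\frac{|W_n|}{\sqrt{2n}\,(n/h)^{1/8}}.$$

*(a) For $k\ge0$ and $\ell\ge1$, $\Pr\big(\exists n\in[2^k,2^{k+1}):W_n\le-\phi(n,\ell)\big)\le2\ell e^{-\ell-\sqrt\ell}\le2e^{-\ell}$.*

*(b) $\mathbb E\zeta(h)^{18}\le C$.*

*(c) If $v=n/h\ge1$ and $W_n-n\sqrt{2/h}>-\phi(n,\ell)$, then $v\le\ell+2\zeta(h)v^{5/8}$.*

*(d) If $u\ge0$, $\zeta\ge1$ and $v\le u+C_0\zeta v^{5/8}$, then $v\le u+C\zeta^3(1+u)^{5/8}$, where $C$ depends only on $C_0$.*

*Proof.* We use the maximal inequality $\Pr(\max_{n\le N}W_n\ge z)\le e^{-z^2/(2N)}$, and the same bound for $-W_n$.

(a) Cover the block by $\lceil\ell\rceil$ intervals $[x,(1+1/\ell)x)$. Each contributes at most $\exp(-(\sqrt\ell+1)^2\ell/(\ell+1))\le e^{-\ell-\sqrt\ell}$.

(b) Splitting into the intervals $[2^jh,2^{j+1}h)$ gives $\Pr(\zeta(h)>1+x)\le2\sum_{j\ge0}\exp(-x^22^{j/4}/2)$.

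(c) Dividing by $\sqrt{2n}$ gives $\sqrt v-\sqrt\ell\le\zeta(h)v^{1/8}$. If $v>\ell$, multiply by $\sqrt v+\sqrt\ell\le2\sqrt v$.

(d) Either $v\le2u$, which we substitute on the right side, or $v\le(2C_0\zeta)^{8/3}$. ∎

**Lemma C.2.** *Select$(\mathcal A,t)$ uses at most $17|\mathcal A|t$ pulls. Let $\mu^*=\max_{a\in\mathcal A}\mu_a$, and define the error of the output $(b,m)$ as $\max\{\mu^*-\mu_b,\ |m-\mu^*|\}$. For every $x>0$, the error exceeds $x$ with probability at most $Ce^{-ctx^2}$.*

*Proof.* Stage $j$ has at most $2|\mathcal A|/2^j$ arms, so it costs at most $4|\mathcal A|t(3/4)^j$. Summing and adding the last $t$ pulls gives the cost bound.

Put $z_j=(0.9)^jx/20$, so that $\sum_jz_j=x/2$. Suppose the best remaining mean drops by more than $z_j$ in stage $j$. Then either a best arm is underestimated by $z_j/2$, or at least half of the arms are overestimated by $z_j/2$. By the sub-Gaussian tail bound and Markov's inequality, this has probability at most $3\exp(-(3/2)^jtz_j^2/8)$. Sum over $j$, using $\frac32(0.9)^2>1$. Finally add $2e^{-tx^2/8}$ for the last estimate. ∎

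**Lemma C.3.** *Let $P,P'$ be the laws under two Gaussian instances that differ only in the mean of one arm, by $g$. Let $F$ be determined by the first $n\le2A/g^2$ rewards of that arm, the rewards of the other arms, and the algorithm's randomness. Then:*

*(a) $|P(F)-P'(F)|\le\sqrt A$.*

*(b) $P(F)\le e^{A+z}P'(F)+e^{-z^2/(4A)}$ for every $z>0$.*

*Proof.* Under $P$, the log-likelihood ratio of those $n$ rewards is Gaussian, with mean $ng^2/2\le A$ and variance $ng^2\le2A$. Pinsker's inequality gives (a). For (b), split $F$ according to whether the log-likelihood ratio exceeds $A+z$. ∎
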